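# The Size of Uniform Approximate Duals in Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Summary:** A linear fractional program is considered together with further constraints $y=R(t)$, $t\in D$. Here $D$ is a polytope and $R$ is a fixed vector of ratios of polynomials whose denominators do not vanish on $D$. A dual made of $N$ blocks is formulated, which is exact up to a tolerance $\varepsilon$ in these constraints. When the pieces defining the blocks are chosen independently of the linear data, the least possible $N$ lies between constant multiples of $\varepsilon^{-\tau}$ and $\varepsilon^{-\tau}\log(1/\varepsilon)$. The exponent $\tau$ is a rational number given by the Taylor expansions of $R$; the second derivatives alone do not determine it. For a single rational objective on a compact convex set, the corresponding exponent admits no bound in terms of the number of negative eigenvalues of the Hessian on that set.

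**Zusammenfassung:** Zu einem gebrochen-linearen Programm mit zusätzlichen rationalen, auf einem Polytop polfreien Nebenbedingungen wird ein bis auf $\varepsilon$ genaues duales Programm aus $N$ Blöcken angegeben. Werden die Teilstücke unabhängig von den linearen Daten gewählt, so hat das kleinste $N$ bis auf einen logarithmischen Faktor die Ordnung $\varepsilon^{-\tau}$. Der Exponent $\tau$ wird bestimmt.

## Introduction

A ratio of two linear forms can be maximised over a polyhedron by linear programming [2]. Swarup [17] gave this problem a dual with one price vector for the numerator and one for the denominator, and Schaible [16] developed a duality theory for concave-convex ratios. These theories rest on convex level sets. With several ratios convexity is lost, and a sum of two linear ratios is already NP-hard to optimise [14]. The usual remedy is to divide the problem into convex pieces and to price each piece separately. This paper asks how many pieces are needed.

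For $n$ nonlinear variables and tolerance $\varepsilon$, a grid gives $O(\varepsilon^{-n/2})$ pieces. This order is familiar from the approximation of convex bodies [5], and it is best possible for a function with nonsingular Hessian. For minimising a quadratic function with $\nu$ negative eigenvalues, $O(\varepsilon^{-\nu/2})$ convex pieces suffice [18]. One may therefore expect the exponent always to be half the number of curved directions. We show that this is false, and we determine the exponent for every system of rational equality constraints without poles on the given polytope.

The closest earlier work lies outside mathematical programming. Mirebeau [15] describes the leading term of the error of anisotropic interpolation through an optimisation over shapes of cells; our concern is the degenerate case, in which that term vanishes. Gressman [10] uses invariant theory to bound the part of a submanifold that lies in a convex set. Our exponent is a version, for Taylor series, of Derksen's $G$-stable rank [3]. The proof uses the convexity principle of Kempf and Ness [12] to choose ellipsoids continuously, and then a fixed point argument to cover the domain with few of them.

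Prime denotes transpose, $\partial$ a Jacobian matrix, and $B$ the Euclidean unit ball. Throughout, $0<\varepsilon\le\frac12$. The positive constants $C,\kappa$ and those in $O(\cdot)$ depend on the nonlinear functions and their domain only, and may change from line to line.

## Programs with Several Ratios and their Duals

Let $D\subset\mathbb R^n$ be a polytope with interior points. Let $R=p/q:D\to\mathbb R^k$, where $p$ is a vector of polynomials and the common denominator $q$ has no zero on $D$. Put

$$\Gamma(\varepsilon)=\{(t,y):\ t\in D,\ \|y-R(t)\|_\infty\le\varepsilon\}.$$

The primal problem is

$$\text{(P)}\qquad \text{Maximise } \frac{c'x}{d'x}\quad\text{subject to}\quad Ax=b,\quad x\ge0,\quad (Ex,Fx)\in\Gamma(0).$$

We call $A,b,c,d,E,F$ the *linear data*. It is assumed that $S=\{x\ge0:Ax=b\}$ is nonempty and bounded, and that $d'x>0$ on $S$. Programs in which sums of ratios occur in the objective or in the constraints take this form when the ratios are named as new variables. Let $Z(\varepsilon)$ be the optimum with $\Gamma(\varepsilon)$ in place of $\Gamma(0)$. An infeasible maximisation has value $-\infty$.

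Convex sets $K_1,\dots,K_N$ form an *$\varepsilon$-cover* if

$$\Gamma(0)\subset K_1\cup\dots\cup K_N\subset\Gamma(\varepsilon).\tag{1}$$

Suppose that they are polytopes. With slack variables, write the conditions $x\in S$, $(Ex,Fx)\in K_i$ as $A_i\hat x=b_i$, $\hat x\ge0$, and extend $c,d$ by zeros. The dual problem has one block of the type of [17] for each $i$:

$$\text{(D)}\qquad\begin{aligned}&\text{Minimise } \max_i\frac{b_i'u_i}{b_i'v_i}\quad\text{subject to}\quad b_i'v_i>0,\\ &b_i'v_i\,(A_i'u_i-c)-b_i'u_i\,(A_i'v_i-d)\ge0\qquad(i=1,\dots,N).\end{aligned}$$

**Theorem 1:**

For convex sets $K_1,\dots,K_N$, let $W$ be the supremum of $c'x/d'x$ over the $x\in S$ with $(Ex,Fx)\in\bigcup K_i$.

(a) If the $K_i$ are polytopes, (D) has the value $W$, and attains it when it is finite.

(b) The inequalities $Z(0)\le W\le Z(\varepsilon)$ hold for all linear data if and only if the $K_i$ form an $\varepsilon$-cover.

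**Proof:**

(a) Multiplying the constraint of block $i$ by a feasible $\hat x$ gives $c'x/d'x\le b_i'u_i/b_i'v_i$, as in [17]. So the value of (D) is at least $W$.

Now let $\omega\ge W$ be real. Since $S$ is bounded, there is $\pi_0$ with $A'\pi_0>0$. Then $b'\pi_0>0$, because $S$ contains a nonzero point. Extend $\pi_0$ by zeros. A large multiple of it satisfies $A_i'\pi\ge c-\omega d$. By linear programming duality this system has a solution with $b_i'\pi\le0$, whether or not block $i$ is feasible. Adding a nonnegative multiple of $\pi_0$, we obtain $b_i'\pi=0$. Choose $v_i$ with $b_i'v_i=1$ and put $u_i=\pi+\omega v_i$. This pair is feasible and has value $\omega$.

(b) Sufficiency is clear. For necessity take one variable, $A=b=c=d=1$, $E=t$ and $F=y$. Each of the three values is $1$ or $-\infty$, according as $(t,y)$ does or does not lie in the corresponding set of (1). ∎

A dual built on one cover for all linear data will be called *uniform*. Let $N(\varepsilon)$ be the least number of convex sets in an $\varepsilon$-cover. Arbitrary convex sets are allowed, so a lower bound on $N(\varepsilon)$ also applies to blocks with semidefinite constraints or auxiliary variables.

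## The Number of Blocks

For $a\in D$ consider the Taylor series in $h$ of the remainder

$$R(a+h)-R(a)-\partial R(a)h.\tag{2}$$

Weights $w_1,\dots,w_n\ge0$ are *admissible at $a$* if there is a basis $e_1,\dots,e_n$ with the following property: after the substitution $h=\sum s_ie_i$, every monomial $s^\alpha$ occurring in any component of (2) has $w'\alpha\ge1$. Define

$$\tau(a)=\min\Big\{\sum_i w_i:\ w\text{ admissible at }a\Big\},\qquad \tau=\max_{a\in D}\tau(a).$$

Multiplication of (2) by a power series with nonzero constant term does not affect admissibility. We may therefore replace (2) by its product with $q(a)^2q(a+h)$, which is

$$G_a(h)=q(a)^2p(a+h)-q(a+h)\big[q(a)p(a)+\big(q(a)\partial p(a)-p(a)\partial q(a)\big)h\big].\tag{3}$$

This is a polynomial in $(a,h)$, defined for all $a$, with no terms of degree less than two in $h$.

For a set $\mathcal A$ of exponents, let

$$\tau(\mathcal A)=\min\Big\{\sum_i w_i:\ w\ge0,\ w'\alpha\ge1\ \text{ for all }\alpha\in\mathcal A\Big\}.\tag{4}$$

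Only finitely many sets $\mathcal A$ can arise from (3). Hence the extrema defining $\tau$ are attained and $\tau$ is rational. The weights $w_i=\frac12$ give $\tau\le n/2$.

If $w_1\le\dots\le w_n$, admissibility depends only on the flag of subspaces $\operatorname{span}(e_1,\dots,e_i)$. Indeed, a change of basis preserving the flag replaces $s_j$ by a combination of the $s_i$ with $i\ge j$. So the basis may be taken orthonormal. By compactness of the orthogonal group, the set of points at which a given $w$ is admissible is closed.

**Theorem 2:**

For every $R$ and $D$ as above,

$$\kappa\,\varepsilon^{-\tau}\le N(\varepsilon)\le C\,\varepsilon^{-\tau}\log(1/\varepsilon).$$

The upper bound is achieved by polytopes, each defined by the inequalities of $D$ and $2n+2k$ further linear inequalities.

**Proof of the lower bound:**

We may assume that $\tau>0$ and that $\varepsilon$ is small. Choose $a_0\in D$ with $\tau(a_0)=\tau$. For an orthogonal matrix $U$, let $g_\alpha(a,U)\in\mathbb R^k$ be the coefficient of $s^\alpha$ in $G_a(Us)$. The continuous function

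$$\max_{\mathcal A:\ \tau(\mathcal A)\ge\tau}\ \ \min_{\alpha\in\mathcal A}|g_\alpha(a,U)|\tag{5}$$

is positive at $a=a_0$ for every $U$. By compactness it is at least some $\kappa_0>0$ for all $U$ and all $a\in\Delta$, where $\Delta$ is the intersection of $D$ with a small ball about $a_0$, of radius at most 1.

Let $K\subset\Gamma(\varepsilon)$ be convex, and let $X$ be the part of its projection that lies in $\Delta$. We show that

$$\operatorname{vol}X\le C\varepsilon^\tau.\tag{6}$$

Suppose $\operatorname{vol}X>0$. By John's theorem $X$ contains an ellipsoid of comparable volume. Inscribe in it the affine image of a regular simplex. This simplex in turn contains an ellipsoid $a+TB$ with $\operatorname{vol}X\le C|\det T|$. We may write $T=U\operatorname{diag}(\sigma_i)$ with $U$ orthogonal and $0<\sigma_i\le1$.

Lift the vertices of the simplex to points of $K$. Their convex hull lies in $K$ and is the graph of an affine map $L$. Thus $\|R-L\|_\infty\le\varepsilon$ on $a+TB$. The polynomial $(p-qL)(a+Ts)$ has bounded degree and is $O(\varepsilon)$ on $B$, so its coefficients are $O(\varepsilon)$.

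Expression (3) is linear in $p$ and is unchanged when $p$ is replaced by $p-qL$. Since $q(a+Ts)$ has bounded coefficients, it follows that $G_a(Ts)$ has coefficients $O(\varepsilon)$. That is,

$$|g_\alpha(a,U)|\,\sigma^\alpha\le C\varepsilon\qquad\text{for all }\alpha.$$

By (5) there is a set $\mathcal A$ with $\tau(\mathcal A)\ge\tau$ on which $\sigma^\alpha\le\varepsilon_1:=C\varepsilon/\kappa_0<1$. The numbers $w_i=\log\sigma_i/\log\varepsilon_1$ are feasible in (4). Therefore $\prod\sigma_i\le\varepsilon_1^\tau$, which gives (6).

The projections of the members of an $\varepsilon$-cover cover $\Delta$, and $\Delta$ has positive volume. The lower bound follows. ∎

For the upper bound, the definition of $\tau$ provides about each point a box of volume at least a constant times $\varepsilon^\tau$ on which $R$ is nearly affine. These boxes are thin, and their directions may jump from point to point. The next two lemmas replace them by a continuous family, and the third selects a covering from it.

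Fix $\delta>0$ such that $q$ has no zero on the compact convex set $Q=D+\delta B$.

**Lemma 1:**

For every $a\in\mathbb R^n$ there are a complex unitary matrix $U$ and weights $w\ge0$ with $\sum w_i\le\tau$, such that every monomial $s^\alpha$ of $G_a(Us)$ has $w'\alpha\ge1$.

**Proof:**

Choose an optimal solution of each of the finitely many programs (4) with value at most $\tau$, and arrange its entries in increasing order. For each such $w$, consider the pairs consisting of a point $a\in\mathbb C^n$ and a complex flag for which the condition on the monomials holds. They form a Zariski closed set. Its projection to $\mathbb C^n$ is Zariski closed, because the flag variety is projective. The finite union of these projections contains $D$, which is Zariski dense, and so it is all of $\mathbb C^n$. Finally, every flag has a unitary basis. ∎

**Lemma 2:**

For each $\varepsilon$ there is a smooth map $T$ from $\mathbb R^n$ to the real positive definite matrices, semialgebraic jointly in $(a,\varepsilon)$, such that for $a\in Q$

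$$\|T(a)\|\le\delta,\qquad \det T(a)\ge\kappa\varepsilon^\tau,\qquad |G_a(T(a)s)|\le C\varepsilon\quad(s\in[-2,2]^n).\tag{7}$$

**Proof:**

Let $g_{jm}$ be the real symmetric coefficient tensor of the part of degree $m$ of the $j$-th component of $G_a$. On positive definite Hermitian matrices define

$$\Psi(P)=n\delta^{-2}\operatorname{tr}P+\varepsilon^{-2}\sum_{j,m}g_{jm}'P^{\otimes m}g_{jm}-\log\det P.$$

If $P=VV^*$, then $g_{jm}'P^{\otimes m}g_{jm}$ is the squared norm of the corresponding tensor of $G_a(Vs)$. In particular it is nonnegative. So $\Psi$ has compact sublevel sets and attains its minimum.

Any two positive definite matrices lie on a curve $P(\theta)=V\operatorname{diag}(e^{\theta\lambda_i})V^*$. Along this curve $\log\det P$ is affine, and the other terms are nonnegative combinations of exponentials in $\theta$. The trace has positive second derivative unless $\lambda=0$. Hence the minimiser $P(a)$ is unique. It is real, because $\Psi(\bar P)=\Psi(P)$.

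The same argument with real $V$ shows that $P(a)$ is the only critical point of $\Psi$ among real positive definite matrices, and that it is nondegenerate. Thus it depends smoothly on $a$. The equations for a critical point are rational in $(a,\varepsilon,P)$, so the dependence on $(a,\varepsilon)$ is semialgebraic. Put $T(a)=P(a)^{1/2}$.

Differentiating $\Psi(e^\theta P(a))$ at $\theta=0$ gives

$$n\delta^{-2}\operatorname{tr}P(a)+\varepsilon^{-2}\sum_{j,m}m\,g_{jm}'P(a)^{\otimes m}g_{jm}=n.$$

This proves the first and third assertions of (7).

For the second, take $U,w$ from Lemma 1 and put $P_0=U\operatorname{diag}(\varepsilon^{2w_i})U^*$. Then $g_{jm}'P_0^{\otimes m}g_{jm}\le\varepsilon^2\|g_{jm}\|^2$. The tensors are bounded for $a\in Q$, and therefore

$$-\log\det P(a)\le\Psi(P(a))\le\Psi(P_0)\le C+2\tau\log(1/\varepsilon).\qquad∎$$

**Lemma 3:**

There are $N\le C\varepsilon^{-\tau}\log(1/\varepsilon)$ points $a_i\in Q$ such that the ellipsoids $a_i+2T(a_i)B$ cover $D$.

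**Proof:**

Let $J(a)\ge1$ be the sum of the absolute values of the $n\times n$ minors of the Jacobian of the map $a\mapsto(a,T(a))$. We first show that

$$\int_QJ(a)\,da\le C.\tag{8}$$

Each minor is the Jacobian determinant of a map $\varphi$ formed from $n$ of the coordinates. The set $\varphi(Q)$ lies in a bounded set independent of $\varepsilon$. The fibres of $\varphi$, for all $\varepsilon$, belong to one semialgebraic family, so the number of their isolated points is uniformly bounded [1]. A point with $\det\partial\varphi\ne0$ is isolated in its fibre. The area formula now bounds $\int_Q|\det\partial\varphi|$, and (8) follows.

Fix $t\in D$ and put

$$\sigma(a)=T(a)^{-1}(t-a),\qquad Q_t=\{a\in Q:\ |\sigma(a)|\le1\}.$$

Thus $Q_t$ is the set of centres $a$ for which $t\in a+T(a)B$. For each $s\in B$, the continuous map $a\mapsto t-T(a)s$ sends $Q$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\sigma(a)=s$. Hence $\sigma(Q_t)=B$.

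Differentiating the identity $a+T(a)\sigma(a)=t$ gives

$$T\,d\sigma=-\big(da+(dT)\sigma\big).$$

On $Q_t$ the right side is a linear function of $(da,dT)$ with bounded coefficients. By the Cauchy–Binet formula, $\det T\cdot|\det\partial\sigma|\le CJ$ there. With (7) we obtain

$$\operatorname{vol}B\le\int_{Q_t}|\det\partial\sigma|\le C\varepsilon^{-\tau}\int_{Q_t}J.\tag{9}$$

Draw $a_1,\dots,a_N$ independently from $Q$ with density proportional to $J$. By (8) and (9), each draw falls in $Q_t$ with probability at least $\kappa\varepsilon^\tau$.

By (7), all eigenvalues of $T(a)$ are at least $\eta=\kappa\delta^{1-n}\varepsilon^\tau$. Take an $\eta$-dense subset of $D$ with $O(\varepsilon^{-n\tau})$ points. The probability that one of these points lies in none of the sets $a_i+T(a_i)B$ is at most

$$C\varepsilon^{-n\tau}\exp(-\kappa N\varepsilon^\tau).$$

This is less than 1 for some $N$ of the stated order. For a successful draw, the doubled ellipsoids cover all of $D$. ∎

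**Proof of the upper bound in Theorem 2:**

With the points of Lemma 3, let

$$X_i=D\cap\big(a_i+T(a_i)[-2,2]^n\big),\qquad L_i(t)=R(a_i)+\partial R(a_i)(t-a_i).$$

The $X_i$ cover $D$. Since $|q|$ is bounded below on $Q$, (7) gives $\|R-L_i\|_\infty\le C_1\varepsilon$ on $X_i$, with a constant $C_1\ge1$. The polytopes

$$K_i=\{(t,y):\ t\in X_i,\ \|y-L_i(t)\|_\infty\le C_1\varepsilon\}$$

form a $2C_1\varepsilon$-cover. Replace $\varepsilon$ by $\varepsilon/(2C_1)$. ∎

## The Exponent and the Curvature

Let $H_j(a)$ be the Hessian of $R_j$. Let $\rho$ be the largest rank of a combination $\sum\lambda_jH_j(a)$ with $a\in D$. Put

$$r(a)=2n-\max\{\dim U+\dim V:\ u'H_j(a)v=0\text{ for all }u\in U,\ v\in V\text{ and all }j\},$$

where $U,V$ range over subspaces of $\mathbb R^n$. This is the *noncommutative rank* of the Hessians [7]. For matrices with rational entries it can be computed in polynomial time [8].

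**Theorem 3:**

(a) $\rho/2\le\tau\le\rho$.

(b) If $k=1$, then $\tau=\rho/2$.

(c) If each $R_j$ is a quadratic polynomial or a ratio of two affine functions, then $\tau(a)=r(a)/2$ for every $a\in D$.

**Proof:**

In any basis, mark the positions $(i,l)$ at which some $H_j(a)$ has a nonzero entry. By the definition of $r(a)$, these cannot be covered by fewer than $r(a)$ rows and columns. By König's theorem, $r(a)$ of them lie in distinct rows and distinct columns. Admissible weights have $w_i+w_l\ge1$ at each of these, so $2\tau(a)\ge r(a)$. Every combination of the $H_j(a)$ maps $V$ into $U^\perp$, and so has rank at most $r(a)$. This proves all the lower bounds.

The upper bounds in (a) and (b) use two classical observations [11, 6]. Fix $\lambda$ such that the Hessian $H$ of $\lambda'R$ has rank $\rho$ somewhere. It then has rank $\rho$ on a dense open subset of the interior of $D$. By closedness it suffices to treat a point $a$ of this subset.

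By the constant rank theorem, the gradient of $\lambda'R$ maps a neighbourhood of $a$ onto a manifold of dimension $\rho$. Along a fibre of this map, $\ker H$ is the normal space to that manifold at a fixed point, and so it is constant. Hence the fibre through $a$ is an open part of $a+U$, where $U=\ker H(a)$.

If $k=1$, the remainder (2) and its gradient therefore vanish on $U$ near 0. Weight 0 on $U$ and weight $\frac12$ on a complement are then admissible. This proves (b).

For general $k$, the matrix $H+\theta H_j$ has rank at most $\rho$ at each point of the fibre. Its Schur complement on $U$ equals $\theta H_j|_{U\times U}+O(\theta^2)$ and must vanish. So every $R_j$ is affine on the fibre. Weight 0 on $U$ and weight 1 on a complement are admissible, which proves (a).

In case (c), each component of (2) is its quadratic term multiplied by a series with constant term 1. So only the Hessians matter. Take optimal $U,V$. By symmetry the Hessians vanish on $(U\cap V)\times(U+V)$. In an adapted basis give weight 0 to $U\cap V$, weight $\frac12$ to the rest of $U+V$, and weight 1 to the remaining vectors. These weights are admissible and their sum is $r(a)/2$. ∎

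To bound $\tau$ from below in examples we use a criterion of the kind found in [3]. For a form $g$ of degree $m$, let $\|g\|$ be the Euclidean norm of its symmetric coefficient tensor. Let $M(g)$ be the matrix with entries $m\sum_Ig_{iI}\,g_{lI}$, where $I$ runs over all $(m-1)$-tuples of indices. Its trace is $m\|g\|^2$. A quadratic form with Hessian $H$ has $M=H^2/2$.

**Lemma 4:**

Let $g_1,g_2,\dots$ be finitely many homogeneous parts of components of (2). If $\gamma_l\ge0$ and $\sum\gamma_lM(g_l)\preceq I$, then $\tau(a)\ge\sum\gamma_l\|g_l\|^2$. In particular, if $\sum_jH_j(a)^2$ is a positive multiple of $I$, then $\tau=n/2$.

**Proof:**

The hypothesis and the norms are invariant under orthogonal changes of basis. In an orthonormal basis with admissible weights, each of the forms satisfies

$$\sum_iw_iM(g)_{ii}=\sum_{i_1,\dots,i_m}(w_{i_1}+\dots+w_{i_m})\,g_{i_1\dots i_m}^2\ge\|g\|^2.$$

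Multiply by $\gamma_l$ and add. For the last assertion choose equal multipliers with $\sum\gamma_lM(g_l)=I$ and take the trace. ∎

**Theorem 4:**

(a) For every integer $\ell\ge1$ there is a bilinear map $R$ with

$$\rho=2\binom{2\ell}{\ell},\qquad\tau=\frac{2\ell+1}{2\ell+2}\,\rho.$$

Thus neither constant in Theorem 3(a) can be improved.

(b) There are polynomial maps $R^0,R^1:\mathbb R^6\to\mathbb R^2$ whose Hessians at every point agree up to an invertible linear substitution, but which on $[-1,1]^6$ have $\tau=2$ and $\tau\ge\frac52$ respectively.

**Proof:**

(a) We use the matrices of Derksen and Makam [4]. For $\xi,\eta\in\Lambda^\ell\mathbb R^{2\ell+1}$ let $R_j(\xi,\eta)=e_j\wedge\xi\wedge\eta$, regarded as a number, for $j=1,\dots,2\ell+1$.

Every nonzero combination of the $R_j$ becomes a multiple of $R_1$ after a change of basis of $\mathbb R^{2\ell+1}$. This gives the value of $\rho$. The matrix $H_j^2$ is diagonal, with entry 1 at the coordinates whose index set omits $j$, and 0 elsewhere. So $\sum H_j^2=(\ell+1)I$, and Lemma 4 gives $\tau=\binom{2\ell+1}{\ell}$, as asserted.

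(b) For $\alpha,\beta\in\mathbb R$ and $\xi,\eta\in\mathbb R^2$ put

$$R^0=\alpha\eta-\beta\xi,\qquad R^1=R^0+\det(\xi,\eta)\,\eta.$$

Denote increments by dots. Cramer's rule gives $\det(\dot\xi,\dot\eta)\eta=\det(\eta,\dot\eta)\dot\xi+\det(\dot\xi,\eta)\dot\eta$. Hence the quadratic term of $R^1$ at any point is

$$\big(\dot\alpha+2\det(\dot\xi,\eta)+\det(\xi,\dot\eta)\big)\dot\eta-\big(\dot\beta-\det(\eta,\dot\eta)\big)\dot\xi.$$

This is $R^0$ after an invertible linear substitution.

Apply Lemma 4 at the origin, in the coordinates $(\alpha,\beta,\xi,\eta)$. The two components of $R^0$ have

$$\sum M=\operatorname{diag}(1,1,\tfrac12,\tfrac12,\tfrac12,\tfrac12),\qquad\sum\|g\|^2=2.$$

So $\tau(R^0)\ge2$. Weight 1 on $\alpha,\beta$ and weight 0 elsewhere give equality. The cubic parts of $R^1$ are $\xi_1\eta_1\eta_2-\xi_2\eta_1^2$ and $\xi_1\eta_2^2-\xi_2\eta_1\eta_2$. They have

$$\sum M=\operatorname{diag}(0,0,\tfrac12,\tfrac12,1,1),\qquad\sum\|g\|^2=1.$$

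Multipliers 1 on the quadratic parts and $\frac12$ on the cubic parts give $\tau(R^1)\ge\frac52$. ∎

## A Single Objective

When one function $f$ is only to be minimised, its convex part need not be divided into pieces. For $f$ on a compact convex set, let $N_f(\varepsilon)$ be the least number of quasiconvex functions $g_i$, with $+\infty$ allowed as a value, such that

$$|f-\min_ig_i|\le\varepsilon.\tag{10}$$

Then, over every convex feasible subset, the minimisation of $f$ reduces within $\varepsilon$ to $N_f(\varepsilon)$ quasiconvex programs.

A linear fractional function has $N_f=1$. A quadratic function with $\nu$ negative eigenvalues has $N_f=O(\varepsilon^{-\nu/2})$, by linearising its concave part on a grid [18]. The next theorem shows that this bound fails already for quartic polynomials. Part (b) uses the midpoint argument familiar from [13].

**Theorem 5:**

(a) Let $\ell\ge1$ and $\nu=\binom{2\ell}{\ell}$. There is a quartic polynomial $f$ whose Hessian has at most $\nu$ negative eigenvalues at every point of space, and for which, on a box,

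$$N_f(\varepsilon)\ge\kappa\,\varepsilon^{-\nu(2\ell+1)/(2\ell+2)}.$$

(b) For $z\in\mathbb R^m$ and symmetric $m\times m$ matrices $Y$, put $X=Y-zz'$. On the compact convex set $D_m=\{(z,Y):X\succeq0,\ \operatorname{tr}Y\le1\}$ define

$$f_2=2\operatorname{tr}X^2-(\operatorname{tr}X)^2,\qquad f_1=\frac{f_2}{\operatorname{tr}X},$$

with $f_1=0$ where $X=0$. The Hessian of $f_2$ has at most two negative eigenvalues on $D_m$. The function $f_1$ is continuous on $D_m$, and its Hessian has at most one negative eigenvalue wherever the denominator is positive. Nevertheless

$$N_{f_2}(\varepsilon)\ge\kappa\varepsilon^{-m/4},\qquad N_{f_1}(\varepsilon)\ge\kappa\varepsilon^{-m/2}.$$

**Proof:**

(a) Take $R$ from Theorem 4(a) and a cube $D$. Put $f(t,y)=|y-R(t)|^2$ on the product of $D$ with a cube containing $R(D)$. The Hessian of $f$ is a positive semidefinite matrix plus a combination of the $H_j$. Such a combination is the Hessian of a bilinear form, so it has at most $\rho/2=\nu$ negative eigenvalues.

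If (10) holds, the convex sets $\{g_i\le\varepsilon\}$ cover $\Gamma(0)$, and $f\le2\varepsilon$ on each of them. They form a $\sqrt{2\varepsilon}$-cover. Theorem 2 gives $N_f(\varepsilon)\ge\kappa\varepsilon^{-\tau/2}$.

(b) For a function $\Phi(X)$, the second derivative in the direction $(\dot z,\dot Y)$ is

$$\nabla^2\Phi(\dot X,\dot X)-2\dot z'\,\nabla\Phi\,\dot z,\qquad\dot X=\dot Y-z\dot z'-\dot zz'.\tag{11}$$

The quantities $\dot z,\dot X$ are independent linear coordinates for the direction. So the numbers of negative eigenvalues of the two terms add.

For $f_2$ the first term is $4\operatorname{tr}\dot X^2-2(\operatorname{tr}\dot X)^2$, which has at most one negative eigenvalue. Also $-\nabla\Phi=2(\operatorname{tr}X)I-4X$. At most one eigenvalue of $X\succeq0$ exceeds half the trace, so this matrix too has at most one negative eigenvalue.

For $f_1$, the function $\Phi=2\operatorname{tr}X^2/\operatorname{tr}X-\operatorname{tr}X$ is convex for $\operatorname{tr}X>0$. So the first term of (11) is nonnegative. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $X/\operatorname{tr}X$. Those of $-\nabla\Phi$ are

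$$1+2\sum_j\mu_j^2-4\mu_i.$$

This is positive if $\mu_i\le0$. If $i\ge2$ and $\mu_i>0$, it is at least $(1-2\mu_i)^2$. Hence at most one is negative. Continuity follows from $|f_1|\le\operatorname{tr}X$ on $D_m$.

Both functions vanish at the points $(z,zz')$ with $|z|\le1$. At the midpoint of two such points, $X=(z-\tilde z)(z-\tilde z)'/4$, and so

$$f_2=|z-\tilde z|^4/16,\qquad f_1=|z-\tilde z|^2/4.$$

Under (10), each point $(z,zz')$ lies in one of the convex sets $\{g_i\le\varepsilon\}$. If two lie in the same set, the value at their midpoint is at most $2\varepsilon$. The unit ball of $\mathbb R^m$ is thus covered by $N_f(\varepsilon)$ sets of diameter at most $(32\varepsilon)^{1/4}$ for $f_2$, and at most $(8\varepsilon)^{1/2}$ for $f_1$. Comparing volumes gives the bounds. ∎

## Numerical Example

Consider three differences of linear ratios,

$$R_1=\frac{\xi_2}{\eta_3}-\frac{\xi_3}{\eta_2},\qquad R_2=\frac{\xi_3}{\eta_1}-\frac{\xi_1}{\eta_3},\qquad R_3=\frac{\xi_1}{\eta_2}-\frac{\xi_2}{\eta_1},$$

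for $0\le\xi_i\le1$ and $1\le\eta_i\le2$.

A combination $\lambda'R$ is unchanged when a multiple of $\lambda$ is added to $\xi$, so its Hessian has rank at most 5. By Theorems 2 and 3(b), any one combination has a uniform dual with $O(\varepsilon^{-5/2}\log(1/\varepsilon))$ blocks.

At $\xi=0$, $\eta=(1,1,1)'$, the quadratic term of $R$ is minus the vector product of the increments of $\xi$ and $\eta$. Thus

$$H_1^2+H_2^2+H_3^2=2I,$$

and Lemma 4 gives $\tau=3$. The three constraints together need at least $\kappa\varepsilon^{-3}$ blocks. A grid of mesh proportional to $\sqrt\varepsilon$ attains this order.

**Remark:**

A convex formulation with $\beta$ binary variables describes a union of at most $2^\beta$ convex sets. Conversely, a union of $N$ polytopes can be described with $\lceil\log_2N\rceil$ binary variables. Hence the least number of binary variables in a convex formulation of a set between $\Gamma(0)$ and $\Gamma(\varepsilon)$ is

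$$\tau\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))\qquad(\varepsilon\to0).$$

The lower bound applies in particular to the piecewise linear relaxations used in mixed-integer nonlinear programming [9].

## Conclusion

For every system of rational equality constraints without poles on a full-dimensional polytope, the number of blocks in a uniform dual has been determined up to one logarithmic factor. We have not decided whether that factor can be removed. The lower bounds concern pieces chosen before the linear data; for a particular program, adaptive branching may need fewer. For a single objective, Theorem 5(b) uses a domain with curved boundary. It remains open whether some bound in terms of $\nu$ alone holds for the exponent of a polynomial on a polytope. By Theorem 5(a), such a bound could not be $\theta\nu$ with a constant $\theta<1$.
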